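# Interval Predictors under One-Point Mixing: the Sample Cost of Predicting the Next Output

Claude

*Autonomous unpublished manuscript*

**Abstract**

Calafiore and Campi bounded the reliability of an optimal interval predictor of order $n$ through a mixing function $\beta(T)$, which measures the dependence of one observation on those at least $T$ steps away. Their bound requires a number $N$ of observations linear in $n$, and refers to an independent test datum. We show that no comparable bound holds for the output that actually comes next. Over stationary processes with $\beta(T)\le T^{-a}$, and for a fixed error level $\epsilon\le10^{-3}$, the worst-case number of observations needed by this predictor is polynomial in $n$ if $a>1$, exponential if $a=1$, and doubly exponential if $0<a<1$. Lower and upper bounds are proved in each case. Even when $\beta(2)=0$, the worst-case probability of missing the next output has order $n^2/N$, for $n\ge5$ and $N\ge n^2$. These results allow general stationary regressors. A weaker form of the doubly exponential lower bound is proved for scalar autoregressions.

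**Keywords:** Interval prediction, Mixing processes, Sample complexity, Lower bounds.

## 1 Introduction

An interval predictor has been fitted to the first $N$ observations of a stationary process. How likely is it to miss observation $N+1$? Calafiore and Campi [4] raised this question for a predictor of order $n$ computed by linear programming, and showed that for i.i.d. data the answer is at most $(n+2)/(N+1)$.

For dependent data they used a *one-point* mixing function $\beta(T)$, which compares a single observation with the distant past and future. Their Theorem 3 certifies reliability $1-\epsilon$ with confidence $1-\delta$ when

$$\epsilon\delta=\inf_T\left\{\frac{n+2}{\lfloor N/T\rfloor}+\beta(T)\right\}.$$

In that theorem, however, the test datum is independent of the observations. It is natural to expect that a similar bound holds for the next output.

In this paper we show that it does not, and we find the type of growth that replaces it. For $\beta(T)\le T^{-a}$ and a fixed error level $\epsilon\le10^{-3}$, the worst-case number of observations needed for the next output is as follows (Theorem 4), with constants depending on $a$ and $\epsilon$.

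| Mixing rate | Lower bound | Upper bound |
|---|---|---|
| $a>1$ | $\Omega(n^2)$ | $O(n^{2+1/a})$ |
| $a=1$ | $\exp(\Omega(n))$ | $\exp(O(n))$ |
| $0<a<1$ | $\exp(\Omega(a^{-n/2}))$ | $\exp(O(a^{-n}\ln n))$ |

For an independent datum, $O(n)$ observations suffice in all three cases. The failure can also be nearly total. For $a<1$ and large $n$, after doubly exponentially many observations, the predictor may cover an independent datum with probability $0.99$ and miss the next output with probability $0.99$ (Theorem 5).

The i.i.d. theory of [4] was later sharpened in [5], [6] and [8], and [5] also considers $M$-dependent observations. Agarwal and Duchi [1] used a one-sided, one-point coefficient to analyze stable online algorithms. The closest work on the next output concerns conformal prediction. Barber and Pananjady [3] give matching bounds for split conformal prediction under classical $\beta$-mixing, or absolute regularity. Jiang et al. [9] show that the jackknife can fail on time series, and repair it by leaving out a window. The method of [3] applies to interval predictors and gives a bound linear in $n$ under absolute regularity (Proposition 1). Our results therefore separate the two notions of mixing. We know of no earlier lower bound of this kind.

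Our construction uses the neighborliness of the moment curve, as in Gale [7]. Its nested small perturbations are in the spirit of the deformed products of [10] and [2]. The main new step is to arrange the constraints in a stationary sequence in which almost every term changes the optimum, while almost every term is independent of the distant ones.

Section 3 gives the upper bounds and Section 4 the construction. They are combined in Section 5.

## 2 Interval predictors and next-step reliability

Let $\{x(k)=[\varphi^T(k)\ y(k)]^T\}_{k\in\mathbb Z}$ be strict-sense stationary, with $\varphi(k)\in\mathbb R^n$, $y(k)\in\mathbb R$ and marginal law $P$. Fix any $\alpha>0$ and put $d\doteq n+2$. For a finite set $I$ of times, the interval predictor model (IPM) of [4] is a solution $\vartheta=(\theta,r,\gamma)\in\mathbb R^d$ of

$$\begin{aligned}&\text{minimize }\gamma+\alpha r\quad\text{subject to }r,\gamma\ge0,\\&|y(k)-\varphi^T(k)\theta|\le\gamma+r\|\varphi(k)\|,\quad k\in I.\end{aligned}\tag{1}$$

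We denote by $\vartheta(I)$ the solution of least Euclidean norm. Our lower bounds hold for any other choice among the optimal solutions as well.

An observation *violates* $\vartheta$ if its constraint in (1) fails. Let $V(\vartheta)$ be the $P$-measure of the violating observations.

**Definition 1** *The* independent error *and the* next-step error *are*

$$v_N\doteq E[V(\vartheta([1,N]))],\qquad q_N\doteq\mathrm{Prob}\{x(N+1)\text{ violates }\vartheta([1,N])\}.$$

Thus $1-v_N$ is the expected reliability studied in [4]. The next definition is equivalent to Definition 4 of that paper.

**Definition 2** *For $T\ge1$, let $Z_T\doteq\{x(k)\}_{|k|\ge T}$. The* mixing function *$\beta(T)$ is the total variation distance between the law of $(x(0),Z_T)$ and the product of its two marginals.*

In particular, if $\vartheta$ is a function of $\{x(j):|j-k|\ge T\}$, then

$$\big|\mathrm{Prob}\{x(k)\text{ violates }\vartheta\}-E[V(\vartheta)]\big|\le\beta(T).\tag{2}$$

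### 2.1 Bases and the independent error

We use a standard form of the support constraint theorem of [4].

**Lemma 1** *Every finite $I$ contains a set $B$, called a* basis, *with $|B|\le d$ and $\vartheta(B)=\vartheta(I)$. If $I'\subseteq I$ and no observation indexed by $B$ violates $\vartheta(I')$, then $\vartheta(I'')=\vartheta(I)$ whenever $I'\subseteq I''\subseteq I$.*

**Proof.** Order the parameters by cost, and then by norm. Those with $r,\gamma\ge0$ that strictly precede $\vartheta(I)$ form a convex set, which misses the non-empty intersection of the constraints in $I$. By Helly's theorem it misses the intersection of at most $d$ of them. These form $B$.

For the second claim, $\vartheta(I')$ is feasible for $B$ and does not come after $\vartheta(I)=\vartheta(B)$, so it equals $\vartheta(B)$. It is then feasible for $I''$ and optimal for a subset of $I''$, so it equals $\vartheta(I'')$. □

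The proof of Theorem 3 in [4] assumes that deleting observations does not increase the expected reliability. The following version, with a larger constant, avoids that step.

**Lemma 2** *For all $N,T\ge1$, it holds that $v_N\le4dT/N+\beta(T)$.*

**Proof.** Let $B$ be a basis of $[1,N]$. Put $I_k=\{j\in[1,N]:|j-k|\ge T\}$ and $p_k=\mathrm{Prob}\{B\not\subseteq I_k\}$. When $B\subseteq I_k$ we have $\vartheta(I_k)=\vartheta([1,N])$, which $x(k)$ does not violate. Hence, by (2),

$$v_N\le E[V(\vartheta(I_k))]+p_k\le2p_k+\beta(T).$$

Average over $k\in[1,N]$ and use $\sum_kp_k\le d(2T-1)$. □

## 3 Reliability of IPMs at the next instant

Put $\bar v_N\doteq\inf_{U\ge1}\{8dU/N+\beta(U)\}$. By Lemma 2, $v_m\le\bar v_N$ for all $m\ge N/2$.

**Theorem 1** *If $N\ge4dT$, then*

$$q_N\le3dT\,\bar v_N+2\sum_{s\ge T}\beta(s).\tag{3}$$

*If $J\ge d$ and $1=t_0<t_1<\dots<t_J\le N/2$ are integers, then*

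$$q_N\le\frac1{J-d+1}\sum_{i=1}^Jt_{i-1}\big(\bar v_N+\beta(t_i-t_{i-1})\big).\tag{4}$$

**Proof.** The idea is that, after a miss, a single basis must contain a violator of every earlier predictor.

Call $N+1-k$ the *age* of time $k$, and let $B$ be a basis of $[1,N+1]$. For $0\le j<t\le N/2$, let $E(j,t)$ be the event that the observation of age $j$ violates $\vartheta([1,N+1-t])$. By (2),

$$\mathrm{Prob}\{E(j,t)\}\le\bar v_N+\beta(t-j).\tag{5}$$

Suppose that $x(N+1)$ is missed. Then $\vartheta([1,N])\ne\vartheta([1,N+1])$. By Lemma 1, for every $t$ the event $E(j,t)$ occurs for the age $j<t$ of some element of $B$. Taking $t=1$ shows that $B$ contains the time of age $0$.

To prove (3), let $\ell=2dT$. At most $d(T-1)$ values $t\in[1,\ell]$ have an age of $B$ in $(t-T,t)$. After a miss, there are therefore at least $dT$ values of $t$ for which $E(j,t)$ occurs with some $j\le t-T$. Taking expectations,

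$$dT\,q_N\le\frac{\ell(\ell+1)}2\,\bar v_N+\ell\sum_{s\ge T}\beta(s),$$

which gives (3).

To prove (4), note that after a miss at least $J-d+1$ of the intervals $[t_{i-1},t_i)$ contain no age of $B$. For each such $i$, the event $E(j,t_i)$ occurs with some $j<t_{i-1}$. Take expectations and use (5). □

Choosing the $t_i$ successively in (4) shows that $q_N\to0$ whenever $\beta(T)\to0$. The resulting sample size involves $d$ iterations of the inverse of $\beta$. We shall see that a number of iterations proportional to $d$ cannot be avoided.

For comparison, let $\bar\beta(T)$ be the absolute regularity coefficient between $\{x(k)\}_{k\le0}$ and $\{x(k)\}_{k\ge T}$. The switching argument of [3] gives the following bound.

**Proposition 1** *For $1\le T\le N$, it holds that $q_N\le2dT/(N+1-T)+2\bar\beta(T)$.*

**Proof.** For $1\le k\le N+1-T$, let $I_k=[1,k]\cup[k+T,N+1]$. Its two pieces have lengths $k$ and $k'=N+2-T-k$. Let $A_k$ be the event that $x(N+1)$ violates $\vartheta(I_k\setminus\{N+1\})$, and $A'_k$ the event that $x(k)$ violates $\vartheta(I_k\setminus\{k\})$. Replacing the two pieces by independent ones and exchanging them gives

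$$\mathrm{Prob}\{A_k\}\le\mathrm{Prob}\{A'_{k'}\}+2\bar\beta(T).$$

A basis of $[1,N+1]$ meets $[k,k+T)$ for at most $dT$ values of $k$. For every other $k$, Lemma 1 shows that $A'_k$ fails and that a miss implies $A_k$. Average over $k$. □

## 4 Mixing processes on which IPMs fail

### 4.1 Observations generated by a forest

Fix an integer $K\ge1$ with $2K+1\le n$, and integers $Q\ge2K+1$, $H\ge1$. We call $w\in\{1,\dots,Q\}$ a *key* and $z\in\{0,\dots,H-1\}$ a *weight*. Let $\psi(w)\in\mathbb R^n$ be the unit vector in the direction of $[1\ w\ \cdots\ w^{2K}\ 0\ \cdots\ 0]^T$. We use two kinds of observations:

$$\begin{aligned}\text{source }(w,z):&\quad\varphi=-\psi(w),&&y=Y+z,\\\text{edge }(w,w',z):&\quad\varphi=\frac{\psi(w)-\eta\psi(w')}{\|\psi(w)-\eta\psi(w')\|},&&y=Y+z.\end{aligned}$$

The key $w$ is the *tail* of the edge. The constants $Y$ and $\eta$ depend only on $K,Q,H$ and are fixed in the Appendix.

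**Definition 3** *Let $D$ be a set of sources and edges. An edge $e\notin D$* extends *$D$ if, for some $m\ge1$, there are a source $(w_0,z_0)\in D$ and edges $e_i=(w_{i-1},w_i,z_i)$, with $e_1,\dots,e_{m-1}\in D$, $e_m=e$ and $w_0,\dots,w_{m-1}$ distinct, such that:*

- *(a) For $i=1,\dots,m$, every edge of $D\setminus\{e_i\}$ with tail $w_{i-1}$ has weight less than $z_i$.*
- *(b) The sources in $D$ have distinct keys, different from $w_1,\dots,w_{m-1}$. If $(w,z)\in D$ is a source with $w\ne w_0$ and $(w,w',z')\in D$ is an edge, then $z+z'<z_0+z_1$.*
- *(c) The source keys and $w_1,\dots,w_{m-1}$ number at most $K$ in total, and the edges of $D$ have at least $2K+1$ distinct tails.*

Theorem 7 in the Appendix shows that an edge which extends $D$ violates every optimal IPM for $D$.

A *stationary forest* is a random map $\pi:\mathbb Z\to\mathbb Z$ with $\pi(k)\le k$, such that $\{k-\pi(k)\}$ is stationary. Time $k$ is a *root* if $\pi(k)=k$, and otherwise it is a child of $\pi(k)$. We add two ingredients, independent of the forest and of each other.

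- The *labels* $(w(k),u(k))$ are i.i.d. and uniform on $\{1,\dots,Q\}\times\{0,\dots,H-1\}$.
- The *clock* $\tau(k)$ is the time since the last success in an i.i.d. sequence of trials with success probability $G^{-1/2}$, truncated at an integer $G$.

The observations are

$$x(k)=\begin{cases}\text{source }\big(w(k),u(k)\big),&k\text{ a root},\\\text{edge }\big(w(\pi(k)),\,w(k),\,[\tau(k)-u(\pi(k))]\bmod H\big),&\text{otherwise}.\end{cases}\tag{6}$$

This process is stationary. The offset $u$ hides the clock from any single observation, but cancels when related observations are compared. We say that time $k$ *uses* the labels of $k$ and $\pi(k)$.

Call a realization of the forest *$N$-good* if it has the following properties.

- (G1) There is a parent-to-child path $k_0<\dots<k_m=N+1$ from a root $k_0\ge1$, with $m\ge1$, and for each $i$ all times in $(k_i,N+1]$ descend from $k_i$.
- (G2) The number of roots in $[1,N]$ is at most $K-m+1$.
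- (G3) The non-roots in $[1,N]$ have at least $2K+1$ distinct parents.

**Lemma 3** *Given $N$ and $\delta>0$, one can choose $G,H,Q$ so that $x(N+1)$ extends $\{x(1),\dots,x(N)\}$ with probability at least $\mathrm{Prob}\{\text{the forest is }N\text{-good}\}-\delta$. This quantity is then a lower bound on $q_N$.*

**Proof.** The times in $[1,N+1]$ use at most $2N+2$ labels. Take $G$ large, and then $H,Q$ large. With probability at least $1-\delta$, the clock is strictly increasing on $[1,N+1]$, the labels used have distinct keys, and their offsets all exceed $G$.

On this event a child $k$ of $j$ has weight $H+\tau(k)-u(j)$. Later siblings thus have larger weights. If $j$ is a root, the weights of $j$ and $k$ add up to $H+\tau(k)$.

Suppose also that the forest is $N$-good, and take the source $x(k_0)$ and the edges $e_i=x(k_i)$. By (G1), $k_i$ is the latest child of $k_{i-1}$ up to time $N+1$, which gives (a) and $e_m\notin D$. The children in $[1,N]$ of the other roots precede $k_0$, which gives (b). Condition (c) follows from (G2) and (G3). The last claim follows from Theorem 7. □

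Call time $0$ *$T$-local* if no time $j$ with $|j|\ge T$ uses a label that time $0$ uses.

**Lemma 4** *For any $G,H,Q$, the process (6) satisfies*

$$\beta(T)\le2\,\mathrm{Prob}\{0\text{ is a root or is not }T\text{-local}\}.\tag{7}$$

*Moreover, $\beta(T)=0$ if time $0$ is always $T$-local and the event that it is a root is independent of $\{\pi(j)\}_{|j|\ge T}$.*

**Proof.** Condition on the forest, the clock and $Z_T$. If $0$ is $T$-local, the labels it uses are still independent and uniform. Hence $x(0)$ has the law $\mu'$ of a uniformly chosen source if $0$ is a root, and the law $\mu$ of a uniformly chosen edge otherwise.

Let $\rho$ be the probability in (7). The law of $(x(0),Z_T)$ is within $\rho$ of the product of $\mu$ and the law of $Z_T$. Also, $P$ is within $\rho$ of $\mu$. This proves (7).

For the second claim, $Z_T$ is a function of $\{\pi(j)\}_{|j|\ge T}$, the labels and the clock. It is therefore independent of the event that selects between $\mu$ and $\mu'$. □

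### 4.2 Paths

We first consider observations that are each independent of all the non-adjacent ones.

**Theorem 2** *Let $n\ge5$ and $N\ge2n$. Every stationary process with $\beta(2)=0$ satisfies $v_N\le8d/N$ and $q_N\le96d^2/N$. There is such a process with*

$$q_N\ge\frac1{600}\min\left\{1,\frac{n^2}N\right\}.$$

**Proof.** The upper bounds follow from Lemma 2 and from (3) with $T=2$. The bound on $q_N$ is trivial when $N<8d$.

For the lower bound, put $\ell=\lfloor(n-1)/4\rfloor\ge n/8$, $K=2\ell$ and $\rho=\ell/(2N)\le1/16$. Make each time a root independently with probability $\rho$, and set $\pi(k)=k-1$ otherwise. Lemma 4 gives $\beta(2)=0$.

The forest is $N$-good if the last root up to time $N+1$ is $N+1-m$, with $1\le m\le\ell$, and $[1,N-m]$ contains at most $\ell$ roots. By independence and Markov's inequality, this has probability at least

$$\frac12\sum_{m=1}^{\ell}\rho(1-\rho)^m\ge\frac{15}{32}\big(1-e^{-\rho\ell}\big)\ge\frac{15}{64}\min\{1,\rho\ell\}\ge\frac{15}{8192}\min\left\{1,\frac{n^2}N\right\}.$$

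Since $15/8192>1/600$, Lemma 3 completes the proof. □

### 4.3 Trees

We now traverse a tree depth first. The model order only has to accommodate the depth of the tree, while most vertices share labels only with nearby times.

**Theorem 3** *Let $L\ge5$, $s_0\ge1$, $g\ge2$ and $b_1,\dots,b_L\ge2$ be integers. Put $s_i=1+b_is_{i-1}$ and $S=s_L$. If $n\ge2(L+s_0)-1$, there is a stationary process with*

$$q_S\ge1-\frac2g-\frac1S,\qquad\beta(T)\le\begin{cases}4/s_0,&T\ge2,\\4/s_i,&T\ge s_i,\ \ 1\le i\le L,\\0,&T\ge(g^2+1)S.\end{cases}$$

*It takes finitely many values, and is a function of a finite sliding window of an i.i.d. sequence.*

**Proof.** Let $\mathcal T_0$ be a path with $s_0$ vertices, rooted at one end. Let $\mathcal T_i$ consist of a root joined to the roots of $b_i$ copies of $\mathcal T_{i-1}$. Then $\mathcal T_i$ has $s_i$ vertices, and $\mathcal T_L$ has depth $K\doteq L+s_0-1$. The root of a copy of $\mathcal T_i$ is said to have *rank* $i$.

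*The forest.* Mark each time independently with probability $1/(gS)$. For a marked time $t$ and $0\le j<g^2$, call $[t+jS,t+(j+1)S)$ a *block* if $(t,t+(j+1)S)$ contains no mark. Blocks are disjoint. Lay out $\mathcal T_L$ on each block in depth-first preorder, so that every subtree occupies an interval starting at its root. Outside the blocks, set $\pi(k)=k-1$.

The value $\pi(k)$ depends only on the marks in $(k-g^2S,k+S)$, and $k-\pi(k)<S$. Since the clock is truncated, this proves the last sentence of the theorem. By Lemma 4, it also gives $\beta(T)=0$ for $T\ge(g^2+1)S$.

*Mixing.* Suppose that time $0$ lies outside the blocks, or is a vertex without a rank. Then it is the only child of time $-1$, and its only possible child is time $1$. So it is $2$-local.

Suppose next that time $0$ has rank less than $i$. Then it is a non-root vertex of a copy of $\mathcal T_i$. Its labels are used only within that copy, or by time $1$. So it is $s_i$-local.

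The tree has at most $S/s_i$ vertices of rank $i$. Since all $b_j\ge2$, it has at most $2S/s_i$ vertices of rank at least $i$. By stationarity, time $0$ is any given vertex with probability at most $1/S$. The remaining bounds on $\beta$ now follow from (7).

*The miss.* A time $k$ lies in a block if there is a mark in $(k-g^2S,k]$ and none in $(k,k+S)$. Thus $S+1$ is a non-root vertex of a block with probability at least $1-e^{-g}-1/g-1/S$. We claim that the forest is then $S$-good.

The block starts at a time $k_0\ge2$, and (G1) holds by the preorder. Roots are at least $S$ apart and $m\le K$, so (G2) holds. For (G3), let $b=\max_ib_i$. No time has more than $b$ children, and $S-1\ge2^{L-1}s_0b$. The $S-2$ non-roots in $[2,S]$ therefore have at least

$$\lceil(S-2)/b\rceil\ge2^{L-1}s_0\ge2K+1$$

distinct parents, where we used $L\ge5$. Since $e^{-g}<1/g$, Lemma 3 gives the bound on $q_S$. □

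## 5 Number of observations under polynomial mixing

Let $N^*$ be the least integer such that $q_N\le\epsilon$ for all $N\ge N^*$ and all stationary processes with $\beta(T)\le T^{-a}$ for every $T\ge1$. Write $\Sigma(m)\doteq\sum_{i=1}^ma^{-i}$. The main result of the paper is the following.

**Theorem 4** *Let $n\ge11$, $0<\epsilon\le10^{-3}$ and $K=\lfloor(n-1)/2\rfloor$. Then*

$$\begin{aligned}a>1:&\qquad\frac{n^2}{600\epsilon}\le N^*\le C_{a,\epsilon}\,n^{2+1/a};\\a=1:&\qquad\Big(\frac1{16\epsilon}\Big)^{K}\le N^*\le8d\Big(\frac{12}\epsilon\Big)^{4d};\\0<a<1:&\qquad\Big(\frac1{16\epsilon}\Big)^{\Sigma(K)}\le N^*\le8d\Big(\frac{6d}\epsilon\Big)^{2\Sigma(d)}.\end{aligned}$$

To see the size of the effect, take $a=1/2$, $n=11$ and $\epsilon=10^{-3}$. Lemma 2 gives $v_N\le\epsilon$ for $N\ge5\cdot10^{11}$, whereas $N^*>10^{111}$.

**Proof.** *The case $a>1$.* The lower bound follows from Theorem 2. For the upper bound, fix $T$ with $\sum_{s\ge T}s^{-a}\le\epsilon/4$, and let $U=\lceil(12dT/\epsilon)^{1/a}\rceil$. If $N\ge96d^2TU/\epsilon$, then $\bar v_N\le\epsilon/(6dT)$, and (3) gives $q_N\le\epsilon$.

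*Upper bounds for $a\le1$.* For $\omega\ge2$, define $t_0=1$ and

$$t_i=t_{i-1}+\lceil(\omega t_{i-1})^{1/a}\rceil\le(2\omega t_{i-1})^{1/a}.$$

Then $t_J\le(2\omega)^{\Sigma(J)}$. If $N\ge8dt_J^2$, the choice $U=t_J$ gives $\bar v_N\le2t_J^{-a}\le2/(\omega t_{J-1})$. Each summand in (4) is then at most $3/\omega$. Take $J=2d$ and $\omega=6/\epsilon$ when $a=1$. Take $J=d$ and $\omega=3d/\epsilon$ when $a<1$.

*Lower bounds for $a\le1$.* Given $\kappa\in(0,1]$, use the whole process of Theorem 3 with probability $\kappa$, and otherwise use an i.i.d. process with the same marginal $P$. The next-step error of this mixture is at least $\kappa q_S$. The difference between the law of $(x(0),Z_T)$ and the product of its marginals is multiplied by $\kappa$, so the mixing function is $\kappa\beta(T)$.

Put $F(s)=(s/(4\kappa))^{1/a}$, and suppose that

$$F(s)\ge(g^2+1)s\quad\text{for all }s\ge s_0.\tag{8}$$

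Choose each $b_i$ as large as possible subject to $s_i\le F(s_{i-1})$. Then $b_i\ge2$, and

$$s_i\ge F(s_{i-1})-s_{i-1}\ge\tfrac12F(s_{i-1})\ge\Big(\frac{s_{i-1}}{8\kappa}\Big)^{1/a}.\tag{9}$$

Set $s_{L+1}=(g^2+1)S$. For $0\le i\le L$ we have $4\kappa/s_i=F(s_i)^{-a}\le s_{i+1}^{-a}$. Theorem 3 therefore gives $\kappa\beta(T)\le T^{-a}$ for every $T\ge1$.

Now take $\kappa=2\epsilon$, $g=8$, $s_0=1$ and $L=K$. Condition (8) holds because $F(s)\ge125s$. Since $q_S>1/2$, the mixture has next-step error greater than $\epsilon$ at $N=S$. By (9), $S\ge(16\epsilon)^{-\Sigma(K)}$. □

The mixture used above is not ergodic. For $a<1$ it can be dispensed with, and the error can be brought close to one.

**Theorem 5** *Let $a,\delta\in(0,1)$. There is $c>0$ such that, for every sufficiently large $n$, there are a stationary ergodic process with $\beta(T)\le T^{-a}$ for all $T\ge1$, and an integer $N\ge\exp(ca^{-n/2})$, for which*

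$$v_N\le N^{-a/3}\qquad\text{and}\qquad q_N\ge1-\delta.$$

**Proof.** In the preceding construction take $\kappa=1$ and $g=\lceil4/\delta\rceil$. Put $s_*=8^{1/(1-a)}$. Choose $s_0\ge\max\{2/\delta,3s_*\}$, depending only on $a$ and $\delta$, so that (8) holds. Let $L=\lfloor(n-1)/2\rfloor+1-s_0$ and $N=S$.

Theorem 3 gives ergodicity and $q_N\ge1-\delta$. Inequality (9) reads $\ln(s_i/s_*)\ge a^{-1}\ln(s_{i-1}/s_*)$, so $\ln N\ge a^{-L}\ge a^{s_0}a^{-n/2}$. Finally, Lemma 2 with $T=\lceil\sqrt N\rceil$ gives $v_N\le N^{-a/3}$ for large $n$. □

### 5.1 Autoregressive structures

Like Theorem 3 of [4], the results above allow arbitrary stationary regressors. A doubly exponential delay persists, with a smaller error probability, when $\varphi(k)=[y(k-1)\ \cdots\ y(k-n)]^T$.

**Theorem 6** *Let $0<a<1$ and $\alpha>0$. There are $c,C>0$ such that, for every sufficiently large $n$, there are a scalar stationary process $\{y(k)\}$ and an integer $N\ge\exp(ca^{-n/2})$ for which the AR($n$) observations satisfy*

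$$\beta(T)\le\Big(\frac{Cn\ln n}T\Big)^a\ \ (T\ge1),\qquad v_N\le N^{-a/3},\qquad q_N\ge\frac c{n\ln n}.$$

**Proof.** Let $x'(j)=[\varphi'^T(j)\ y'(j)]^T$ be the process of Theorem 5 with $\delta=1/2$. Denote its mixing function by $\beta'$ and its tree size by $S$. We write its observations into a scalar sequence at random times.

*The process.* Flag each time independently with probability $1/(2n+1)$. A *display time* is a flagged time preceded by $2n$ unflagged ones. Divide time into cells of length $\Lambda$: time $k$ belongs to cell $j(k)=1+\lfloor(k+\Theta)/\Lambda\rfloor$, where $\Theta$ is uniform on $\{0,\dots,\Lambda-1\}$. The flags, $\Theta$ and $x'$ are independent. At each display time $k$ set

$$y(k)=y'(j(k)),\qquad[y(k-1)\ \cdots\ y(k-n)]^T=\tfrac Y2\varphi'(j(k)),$$

and set $y=0$ elsewhere. This process is stationary.

In a stretch of $4n+2$ times, the probability of having exactly one flag, located in the second half, is $(1-\frac1{2n+1})^{4n+1}>0.1$. Hence a cell has no display time with probability $p_0\le0.9^{\lfloor\Lambda/(4n+2)\rfloor}$. Choose $\Lambda=O(n\ln n)$ with $\Lambda\ge4n+2$ and $p_0\le1/(8n\Lambda)$.

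*Mixing.* The AR observation at time $k$ is a function of the flags in $[k-3n,k+n]$ and of at most one $x'(j)$, displayed within distance $n$ of $k$. Let $T\ge3\Lambda$, and condition on the flags and $\Theta$. Replacing the term of $x'$ used at time $0$ by an independent copy changes the joint law with $Z_T$ by at most

$$\beta'\big(\lfloor(T-2n)/\Lambda\rfloor\big)\le(3\Lambda/T)^a.$$

After this replacement, the observation at time $0$ has the same law as before and is independent of $Z_T$, because the flags involved are disjoint. Thus $\beta(T)\le(3\Lambda/T)^a$, and this bound is trivial for $T<3\Lambda$. With $N=S\Lambda-1$, the bound on $v_N$ follows as in Theorem 5.

*The miss.* Time $N+1$ lies in cell $S+1$. The interval $[1,N]$ contains cells $2,\dots,S$ and meets no cell before cell $1$.

By the proof of Theorem 3, with probability at least $1/2$ the edge $x'(S+1)$ extends $\{x'(1),\dots,x'(S)\}$. On this event it also extends every subset that retains its ancestors and $2K+1$ edges with distinct tails. These at most $2n$ observations can be taken with indices in $[2,S]$.

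Independently of $x'$, time $N+1$ is the first display time of its cell with probability $(1-p_0)/\Lambda$. Hence, with probability at least

$$\frac12\Big(\frac{1-p_0}\Lambda-2np_0\Big)\ge\frac1{4\Lambda},$$

the edge displayed at $N+1$ extends the set $D$ displayed in $[1,N]$.

On this event, let $\theta$ minimize the largest absolute residual on $[1,N]$, and let $h\le Y+H-1$ be the minimum. Suppose that the residual at $N+1$ is also at most $h$. Theorem 7, applied to $(Y/2)\theta$, gives $h>Y-1$ and a vector $\tilde\theta$ with $\|\tilde\theta\|\le Y/12$. The parameter $2\tilde\theta/Y$ has residuals below $h$ at the display times in $[1,N]$. At all other times $|y(k)|\le Y/2$ and $\|\varphi(k)\|\le5Y/2$, so its residual is at most $11Y/12\le Y-1<h$. This contradicts minimality, so the residual at $N+1$ exceeds $h$.

Finally, multiply $y$ by a constant so small that $\|\varphi(k)\|<\alpha$ always. Every solution of (1) then has $r=0$, since otherwise replacing $(r,\gamma)$ by $(0,\gamma+r\max_k\|\varphi(k)\|)$ lowers the cost. So (1) minimizes the largest residual, and the conclusion follows. □

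We close with the limits of these results. The processes depend on $n$ and on the sample size at which they fail. The lower bounds concern the optimal predictor (1) and count misses of any size, so they do not exclude better guarantees for deliberately widened intervals. The gap between $a^{-n/2}$ and $a^{-n}$ remains open, as does the exact power of $n$ for $a>1$.

## A Appendix

Here we prove the geometric result used in Sections 4 and 5. Coordinates beyond the first $2K+1$ do not enter any residual of a source or an edge, and we set them to zero. We begin with a quantitative form of the neighborliness of the moment curve [7].

**Lemma 5** *There is $M=M(K,Q,H)$ with the following property. For every non-empty set $A$ of at most $K$ keys and every $f:A\to[-H-1,H+1]$, there is $\tilde\theta$ with $\|\tilde\theta\|\le M$ such that $\psi^T(w)\tilde\theta=f(w)$ on $A$, and $\psi^T(w)\tilde\theta\ge H+1$ at all other keys.*

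**Proof.** Up to a fixed positive factor depending on $w$, the function $\psi^T(w)\tilde\theta$ is an arbitrary polynomial of degree at most $2K$. Interpolate the required values on $A$, and add a large multiple of $\prod_{w'\in A}(w-w')^2$. There are finitely many keys and $f$ is bounded, so the coefficients can be bounded uniformly. □

Let $\sigma>0$ be the least singular value among the square matrices whose rows are $\psi^T(w)$ for $2K+1$ distinct keys. Set

$$Y=12\max\{M,H\},\qquad M_1=4\sqrt{2K+1}\,(Y+H)/\sigma,$$

and choose $\eta>0$ so small that

$$2\eta\sqrt{2K+1}\le\frac\sigma2,\qquad2\eta\max\{M,M_1\}\le\frac18,\qquad\eta(2H+1)\le\frac14.\tag{10}$$

**Theorem 7** *Let $e$ extend $D$. Suppose that $h\le Y+H-1$ and that $|y-\varphi^T\theta|\le h$ on $D\cup\{e\}$. Then $h>Y-1$, and there is $\tilde\theta$ with $\|\tilde\theta\|\le Y/12$ and $|y-\varphi^T\tilde\theta|<h$ on $D$. Consequently, for every $\alpha>0$, the edge $e$ violates every optimal solution of (1) for the data $D$.*

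**Proof.** The regressor of an edge with tail $w$ satisfies $\|\varphi-\psi(w)\|\le2\eta$. Also, $|\varphi^T\theta|\le2(Y+H)$ on $D$. Using $2K+1$ edges with distinct tails, we obtain

$$\sigma\|\theta\|\le\sqrt{2K+1}\,\big(2(Y+H)+2\eta\|\theta\|\big),$$

so $\|\theta\|\le M_1$. By (10), replacing the regressor of an edge by $\psi(w)$ changes its inner product with $\theta$, or with any vector of norm at most $M$, by at most $1/8$.

Write $h=Y+\nu$ and $p(w)=\psi^T(w)\theta$. Every observation of weight $z$ in $D\cup\{e\}$ satisfies $\varphi^T\theta\ge z-\nu$. Applied to the source $(w_0,z_0)$ and to $e_1$, this gives $-p(w_0)\ge z_0-\nu$ and $p(w_0)\ge z_1-\nu-1/8$. Hence

$$2\nu\ge z_0+z_1-\tfrac18.\tag{11}$$

In particular $h>Y-1$, and $|z-\nu|\le H$ for every weight $z$.

*Lowering the values along the path.* We define $f$ backwards so that

$$f(w_{i-1})<p(w_{i-1}),\qquad|f(w_{i-1})-(z_i-\nu)|\le\tfrac12,\qquad i=m,\dots,1.\tag{12}$$

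Start with $f(w_{m-1})=z_m-\nu-1/2$. This satisfies (12), because the constraint of $e$ gives $p(w_{m-1})\ge z_m-\nu-1/8$.

For $i<m$, let $\lambda_i=\|\psi(w_{i-1})-\eta\psi(w_i)\|$ and

$$\xi_i=\lambda_i(z_i-\nu)+\eta f(w_i).$$

The constraint of $e_i$ gives $p(w_{i-1})\ge\lambda_i(z_i-\nu)+\eta p(w_i)>\xi_i$. Since $|\lambda_i-1|\le\eta$, (10) gives $|\xi_i-(z_i-\nu)|\le1/4$. We may therefore choose

$$\xi_i<f(w_{i-1})<\min\{p(w_{i-1}),\ \xi_i+\tfrac14\},\tag{13}$$

and (12) holds again.

For each other source $(w,z)\in D$, put $f(w)=\nu-z-1/4$. By (b) and (c), $f$ is well defined on a set $A$ of at most $K$ keys, and $|f|\le H+1$. Let $\tilde\theta$ be given by Lemma 5.

*Checking the constraints.* We claim that $\varphi^T\tilde\theta>z-\nu$ for every observation of weight $z$ in $D$. There are six cases.

1. For the source $(w_0,z_0)$, we have $-f(w_0)>-p(w_0)\ge z_0-\nu$.
2. For another source $(w,z)$, we have $-f(w)=z-\nu+1/4$.
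3. For $e_i$ with $i<m$, the claim is the left inequality in (13).
4. Any other edge with tail $w_{i-1}$, $1\le i\le m$, has $z\le z_i-1$ by (a). By (12), $\varphi^T\tilde\theta\ge z_i-\nu-5/8>z-\nu$.
5. Let the tail of the edge be the key of another source, of weight $z'$. By (b) and (11), $2\nu\ge z+z'+7/8$. Hence $\varphi^T\tilde\theta\ge\nu-z'-3/8\ge z-\nu+1/2$.
6. For an edge with tail outside $A$, we have $\varphi^T\tilde\theta\ge H+7/8>z-\nu$.

Thus $y-\varphi^T\tilde\theta<h$ on $D$. Since also $y-\varphi^T\tilde\theta\ge Y-M>0$ and $\|\tilde\theta\|\le M\le Y/12$, the first assertion is proved.

*Optimal predictors.* Let $(\theta,r,\gamma)$ solve (1) for $D$. All regressors have unit norm, so the half-width of the interval is $h=\gamma+r$. No parameter can have all its absolute residuals on $D$ below $h$, since $(r,\gamma)$ could then be scaled down at a strictly smaller cost. Comparison with the zero parameter gives $h\le Y+H-1$. If $e$ did not violate $(\theta,r,\gamma)$, the first assertion would produce a parameter with all absolute residuals below $h$, a contradiction. □
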